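# The Price of Rule Injection: A Dichotomy for Knowledge Base Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A logical rule is *injected* into an embedding model if it holds for every choice of entity embeddings. The box model BoxE supports injection for a few rule types, and later models support others. We determine which inference patterns can be injected into a compact model without changing its predictions, when the architecture may be redesigned at will. If each biconnected component of the rule body lies within one atom of the rule, then every BoxE model whose predictions obey the rule can be extended to enforce it, at a constant-factor cost in dimension. Otherwise, some knowledge bases with $O(n)$ entities obey the rule and have BoxE dimension $O(\log n)$, yet enforcing the rule requires size $n^{\Omega(1)}$. This holds for arbitrary finite-precision decoders, and for piecewise-polynomial decoders with unlimited precision. For knowledge graphs at finite precision, the bound nearly matches the cost of listing all entity embeddings inside the decoder. We also identify the largest rule language, among those containing single-premise rules and mutual exclusion, in which every finite rule set can be injected cheaply.

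## 1 Introduction

Embedding models for knowledge base completion give each entity a short vector and decide each fact from the vectors of its arguments. Knowledge bases (KBs) usually come with rules, which predictions should respect. Abboud, Ceylan, Lukasiewicz and Salvatori [1] asked for a model that fits its data, handles relations of any arity, and provably enforces given rules. Their model, BoxE, admits injection of symmetry, inversion, hierarchy and intersection rules. Their injection theorem leaves out negative rules and composition, and does not say that the injected model still fits the data.

Later work has proposed new region shapes for further rules, and has found obstructions for particular shapes. This leaves open whether the obstacle is the geometry or the use of short embeddings as such. We therefore ask: *if a low-dimensional model happens to obey a rule, is there a low-dimensional model, of any kind, that makes the same predictions and is guaranteed to obey it?* Our results are as follows.

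- We answer this question for BoxE and every inference pattern with a connected body, at every arity. The cost is either a constant factor or exponential in the original dimension (Theorem 1).
- For knowledge graphs, we prove a nearly optimal lower bound for every pattern whose body has a cycle (Theorem 2).
- We find the largest rule language with cheap injection, subject to containing the basic rule types (Theorem 3). It includes the negative rules left out in [1].
- We show that a composition rule is cheap to add to a box model and expensive to add to a bilinear model (Corollary 4).

All proofs are in the appendix.

## 2 Rule Injection: Problem and Cost

**Rules.** A KB is a finite set of entities together with a set of facts $r(e_1,\dots,e_k)$. A *rule* has the form $A_1\wedge\dots\wedge A_q\Rightarrow H$, where the $A_i$ are atoms and the *head* $H$ is an atom or $\bot$. The arguments of an atom are distinct variables, and head variables occur in the body. The *body graph* joins two variables if they share a body atom. We assume throughout that this graph is connected.

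A *pattern* is a rule whose relation symbols are pairwise distinct. Its *instances* arise by renaming symbols, possibly identifying some. For example, anti-symmetry is the instance $r(x,y)\wedge r(y,x)\Rightarrow\bot$. A *rule language* is a set of patterns with all their instances. Constants in asymptotic notation may depend on the rules.

**Architectures.** An *architecture* has a set $C$ of *codes* and a set $\Theta$ of *shared parameters*. Each $\theta\in\Theta$ gives each $k$-ary relation a region in $C^k$. A *model* consists of some $\theta$ and a code $\eta(e)$ for each entity. It *accepts* a fact if the tuple of codes lies in the region, and *represents* a KB if it accepts exactly the facts of that KB. A rule is *injected* if the regions satisfy it for all assignments of codes to variables. Both $\theta$ and $\eta$ may depend on the KB in any way.

We measure size in two ways.

- An architecture is *$(b,g)$-finite* if $|C|\le2^b$ and $|\Theta|\le2^g$. Its regions are arbitrary.
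- It is *algebraic of size $s$* if $C=\Theta=\mathbb R^s$ and membership in each region is determined by the signs of at most $2^s$ polynomials of degree at most $2^s$ in $\theta$ and the codes. This covers decoders that use $s$ additions, multiplications and comparisons, such as box, bilinear and ReLU models over exact reals.

In BoxE of dimension $d$, a code consists of a base position $\mathbf e\in\mathbb R^d$ and a bump $\mathbf b\in\mathbb R^d$. The fact $r(e_1,\dots,e_k)$ is accepted if, for each $i$, the point $\mathbf e_i+\sum_{j\ne i}\mathbf b_j$ lies in the $i$-th axis-aligned box of $r$.

**Definition 1.** Let $\Pi$ be a finite set of rules.

$\Pi$ is *free for BoxE* if for each $d$ there is an architecture, with codes and shared parameters of $O(d)$ numbers and with $O(d)$ operations per fact, such that the following holds. Every KB that satisfies $\Pi$ and has a $d$-dimensional BoxE representation is represented in this architecture with $\Pi$ injected. The precision needed grows by $O(1)$ bits.

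$\Pi$ is *expensive for BoxE* if there are $c>0$ and, for infinitely many $n$, families $\mathcal K_n$ of KBs such that:

1. Each KB in $\mathcal K_n$ has $O(n)$ entities, satisfies $\Pi$, and is represented by BoxE in dimension $O(\log n)$ with bounded integer parameters.
2. Suppose an architecture represents every KB in $\mathcal K_n$ with $\Pi$ injected. If it is $(b,g)$-finite, then $b\ge n^c$ or $g\ge cn$. If it is algebraic of size $s$, then $s\ge n^c$.

Shared parameters have to be counted, since a decoder could list all codes in use and reject every other code. In standard models their size is polynomial in the dimension, so an expensive rule forces dimension $n^{\Omega(1)}$.

## 3 Related Work

**Region-based models.** Gutiérrez-Basulto and Schockaert [2] showed that convex regions can model quasi-chained rules. Parallelograms [3], octagons [4] and ordering constraints [5] capture certain sets of composition rules. Bourgaux et al. [6] observed that fitting facts and capturing rules may be possible separately but not jointly, as happens for BoxE with mutual exclusion. BoxLitE [7] is faithful for DL-Lite$^{\mathcal H}$, with a dimension bound linear in the number of entities. The obstructions in these works concern particular kinds of regions. Our lower bounds do not depend on region shape, and our upper bounds are relative to the dimension of the given model.

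**Constraints by design.** Output layers can enforce label hierarchies [8], and circuit-based link predictors can enforce domain constraints [9]. Our upper bounds combine output checks of this kind with dynamic programming over acyclic queries [10]. The condition on heads in Theorem 3 is frontier-guardedness [11].

**Labelling schemes.** A finite architecture is an adjacency labelling scheme [12], and injection corresponds to faithfulness of the resulting universal structure [13]. Distributed lower bounds for subgraph problems use cut arguments [14] and Ruzsa–Szemerédi graphs [15, 16], where the input is typically an arbitrary subset of the edges. Appendix D uses a cut argument. Our main lower bound takes random subsets of the *vertices*, so that the instances keep short labels. Its analysis adapts the conditioning technique known as pinning or correlation rounding [17, 18] to sparse tuples. The passage to real parameters uses the idea of $\varepsilon$-nets [19].

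## 4 Box Embeddings with Certificates

In this section, we extend BoxE codes by coordinates that certify a rule.

**Blocks.** A *block* is a maximal set of variables inducing a connected subgraph of the body graph with no cut vertex. An atom *guards* a set of variables if it contains all of them.

**Definition 2.** A rule is *block-guarded* if each block is guarded by a body atom or by the head. It is *local* if each block, and also the set of head variables, is guarded by some body atom. We write $\mathcal L^*$ for the language of local rules.

Blocks are attached to one another in a tree-like way. Choose a root block $B_0$. Every other block $B$ is attached towards the root at one variable, $\mathrm{top}(B)$. Put $B^-=B\setminus\{\mathrm{top}(B)\}$ and $B_0^-=B_0$. These sets partition the variables. Assign each body atom to one block containing its variables.

**Representation.** Fix a block-guarded rule whose head relation does not occur in its body. Since bumps are additive, BoxE accepts the head exactly when $O(d)$ inequalities of the form
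$$\sum_u w_u(x_u)\le\gamma \tag{1}$$
hold. Here $x_u$ is the code assigned to the variable $u$, and $w_u(x)$ is zero or a signed coordinate of $x$. For the head $\bot$, use the single inequality $0\le-1$.

For each inequality and each block $B\ne B_0$, add a coordinate $\pi_B\in\mathbb R\cup\{-\infty\}$ to the code, and write
$$\sigma_u(x)=w_u(x)+\sum_{B:\,\mathrm{top}(B)=u}\pi_B(x).$$

**Decision function.** Call a set $X$ of extended codes *consistent* if the following holds for every inequality (1), every block $B$, and every map $h:B\to X$ under which BoxE accepts the atoms assigned to $B$:
$$\sum_{u\in B^-}\sigma_u(h(u))\le\begin{cases}\gamma&\text{if }B=B_0,\\ \pi_B(h(\mathrm{top}(B)))&\text{otherwise.}\end{cases}\tag{2}$$
A fact of a body relation is accepted if BoxE accepts it *and* its set of codes is consistent. A fact of the head relation is accepted if BoxE accepts it *or* its set of codes is inconsistent. Other relations are unchanged.

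**Example 1.** For $r_1(x,y)\wedge r_2(y,z)\Rightarrow r_3(x,z)$, the idea takes a simpler form. Each of the $4d$ inequalities of $r_3$ reads $\varphi(x)+\psi(z)\le\gamma$. If the predictions obey the rule, then each entity $y$ has a number $m(y)$ with
$$\max_{x:\,r_1(x,y)}\varphi(x)\le m(y)\le\min_{z:\,r_2(y,z)}(\gamma-\psi(z)).$$
Add $\varphi(x)-m(y)\le0$ to the region of $r_1$, and $m(y)+\psi(z)\le\gamma$ to that of $r_2$. This enforces the rule and changes no prediction. Each new inequality is a box face in a new dimension, in which all other faces are at infinity. So BoxE with *tied coordinates* enforces composition in dimension $9d$. Repeating this from heads towards bodies handles any non-recursive set of composition rules. ∎

## 5 The Price of Injection

### 5.1 Inference patterns

The construction above covers every pattern that has a cheap injection.

**Theorem 1.** *A block-guarded pattern is free for BoxE. Every other pattern is expensive for BoxE.*

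For the lower bound, we build a structure in which partial matches of an unguarded block are common and full matches are rare. A random subset of its entities, after a few deletions, contains no full match. We then show that short codes taken from different subsets can be combined into an assignment that looks genuine to each atom separately. An accurate decoder accepts the body and rejects the head on this assignment, so the rule is not injected.

**Table 1.** The cost of injecting one rule. RESCAL is discussed in Section 5.4.

| Rule | BoxE | RESCAL | Local |
|---|---|---|---|
| Symmetry, inversion, hierarchy, intersection | free | free | yes |
| Anti-symmetry, mutual exclusion | free | free | yes |
| Composition | free | expensive | no |
| $r_1(x,y)\wedge r_2(y,z)\wedge r_3(z,x)\Rightarrow\bot$ | expensive | expensive | no |
| $r_1(x,y)\wedge r_2(y,z)\wedge r_3(z,x)\Rightarrow r_4(x,y,z)$ | free | – | no |
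| $r_1(x,y,z)\wedge r_2(x,y,w)\Rightarrow r_3(z,w)$ | expensive | – | no |

The last row shows that acyclicity of the body in the database sense is not sufficient.

### 5.2 Knowledge graphs

At arity at most two, a pattern is block-guarded exactly when its body graph is a tree.

**Theorem 2.** *Let a pattern of arity at most two have a cycle in its body graph, and let $\varepsilon>0$. Its families $\mathcal K_n$ can be chosen so that every $(b,g)$-finite architecture representing them with the pattern injected has*
$$b\ge n^{1/2-\varepsilon}\quad\text{or}\quad g=\Omega(n),$$
*where constants may depend on $\varepsilon$. Conversely, $b=O(\log n)$ and $g=O(n\log n)$ suffice.*

Thus the least possible value of $b+\sqrt g$ lies between $n^{1/2-\varepsilon}$ and $O(\sqrt{n\log n})$. This is the natural measure of dimension when each relation may have a square matrix of parameters.

The proof also covers approximate fitting. For the triangle rule in Table 1, a model with $b\le n^{1/2-\varepsilon}$ and $g=o(n)$ rejects, in expectation, at least a $1/3-o(1)$ share of the true facts. Deleting one of the three relations does equally well.

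### 5.3 Rule languages

Rules that are free one at a time need not be free together.

**Theorem 3.**

*(a) Let $\Pi\subseteq\mathcal L^*$ be finite, possibly recursive. Every architecture has an extension, with $O(1)$ more bits per code and $O(1)$ calls to the original decoder per fact, in which $\Pi$ is injected. Every model whose predictions satisfy $\Pi$ extends to it with the same predictions.*

*(b) Let $\mathcal L$ be a language containing mutual exclusion and all patterns with one body atom. If $\mathcal L\not\subseteq\mathcal L^*$, then some non-recursive set of at most five rules from $\mathcal L$ is expensive for BoxE.*

So $\mathcal L^*$ is the largest such language in which every finite rule set is free. It contains all the rule types studied in [1] except composition. The proof shows that two composition rules and one mutual exclusion rule are already expensive.

### 5.4 Boxes and bilinear models

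RESCAL [20] accepts $r(x,y)$ if $\mathbf x^\top M_r\mathbf y\ge0$. Define *expensive for RESCAL* by replacing BoxE in Definition 1. Local rules are free for RESCAL in the sense of Theorem 3(a).

**Corollary 4.** *Every non-local pattern over binary relations is expensive for RESCAL. In particular, composition is free for BoxE and expensive for RESCAL.*

Abboud et al. attribute the failure of BoxE on composition to its bumps. Once coordinates may be added and tied, the additive form of bumps is what makes composition cheap.

## 6 Summary

We classified inference patterns and rule languages by the cost of injecting them without changing predictions. The lower bounds are worst-case, and the upper bounds concern representation rather than training. We do not classify individual rule sets outside $\mathcal L^*$. The optimal exponents at higher arity and for algebraic architectures also remain open.

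## A Proof of Theorem 1 (Free Patterns)

We verify the construction of Section 4. Note that subsets of consistent sets are consistent.

**The rule is injected.** Let $h$ assign extended codes to the variables so that all body atoms are accepted. If the head is an atom and its codes are inconsistent, it is accepted. Otherwise every atom of the rule has consistent codes, and hence so does every block. So (2) holds for $h$ at every block.

By induction from the leaves, $\pi_B(h(\mathrm{top}(B)))$ is at least the sum of $w_u(h(u))$ over the variables in $B^-$ and below it. At the root, this gives (1). Hence BoxE accepts the head. If the head is $\bot$, we obtain $0\le-1$, so no such $h$ exists.

**Predictions are preserved.** Take a BoxE model representing a KB that satisfies the rule. Working from the leaves, define $\pi_B(e)$ as the maximum of the left side of (2) over all assignments of entities to $B$ that satisfy its atoms and send $\mathrm{top}(B)$ to $e$. The empty maximum is $-\infty$. Then (2) holds for every $B\ne B_0$.

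Different branches share only their attachment variables. So any finite value of the left side of (2) at $B_0$ equals $\sum_uw_u(h(u))$ for a match $h$ of the whole body in the KB. BoxE accepts the head of this match, so the value is at most $\gamma$. For the head $\bot$, there is no match and no finite value. Thus the set of all entity codes is consistent, and no prediction changes.

There are $O(d)$ new coordinates, each equal to $-\infty$ or to a sum of $O(1)$ signed old coordinates. Deciding a fact takes $O(d)$ operations. ∎

## B Proof of Theorem 1 (Expensive Patterns)

### B.1 Tools

We use two results from real algebraic geometry.

- **(F1)** $M$ polynomials of degree at most $\delta$ in $u$ real variables realize at most $(50M\delta)^u$ sign patterns (Warren's bound, in the form of [21]).
- **(F2)** A first-order formula over the reals with at most two quantifier blocks, $u\ge2$ variables in total, and $M$ polynomials of degree at most $\delta$ has a quantifier-free equivalent in which the number and degrees of the polynomials are at most $(2M\delta)^{u^{O(1)}}$ [22].

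All our hard KBs have the following form.

**Lemma 1.** *Fix a vocabulary, a finite set of types and a finite alphabet. Suppose each entity has a type and a word of length $\ell$. Suppose each relation is empty, or consists of the tuples with prescribed distinct types whose letters satisfy a prescribed constraint at each of the $\ell$ positions. Then BoxE represents the KB in dimension $O(\ell)$ with bounded integer parameters. For binary relations, so does RESCAL, even if some relations are complemented.*

*Proof.* In one dimension, let the base position be the number of the type and let the bump be zero. Point boxes then enforce types and empty relations.

Add one dimension for each relation $r$, each position, and each tuple of letters forbidden for $r$ there. Give an entity base position and bump $1$ if it has one of the types of $r$ and carries the forbidden letter for that type. Otherwise give it $0$ for both. Every final embedding in a fact then counts the arguments with value $1$. If $r$ has arity $k$, give it the interval $[0,k-1]$. Give every other relation an interval containing all possible counts. This excludes exactly the forbidden tuple.

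For RESCAL, concatenate a constant $1$ with one-hot encodings of the type and of each letter. The number of violated conditions is a bilinear form in these vectors. Both "at most 0" and "at least 1" are therefore RESCAL tests. ∎

### B.2 Line systems

A *line system* consists of disjoint sets $V_1,\dots,V_k$ of $N$ *points* each and a set $F\subseteq V_1\times\dots\times V_k$ of *lines*. Each point lies on exactly $D$ lines, and two distinct points lie on at most one common line. Thus $|F|=ND$ and $D\le N$.

For a graph $G$ on $[k]$, the system is *$G$-rigid* if a tuple $(x_1,\dots,x_k)\in\prod_i V_i$ is a line whenever $x_i$ and $x_j$ are collinear for every edge $ij$ of $G$.

**Lemma 2.** *Every 2-connected graph $G$ on $k\ge3$ vertices has a $G$-rigid system with $D=2$. If $G$ is a cycle, then for every $\varepsilon>0$ it has one with $D\ge\max(2,N^{1-\varepsilon})$.*

*Proof.* Take a finite $k$-regular graph of girth greater than $k$ with a proper $k$-edge-colouring. The Cayley graph of a suitable finite quotient of the free product of $k$ copies of $\mathbb Z_2$ will do, since this group is residually finite. Let $V_i$ be the edges of colour $i$. Each vertex gives a line, consisting of its incident edges.

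In a tuple as in the definition of rigidity, the $k$ edges form a connected subgraph, which is a tree by the girth condition. If this tree contained a path of three edges, the colour of the middle edge would be a cut vertex of $G$. So the tree is a star, and the tuple is a line.

For the cycle $1,2,\dots,k$, we follow [16]. Behrend's construction [23] gives a set $R\subseteq\{1,\dots,\lfloor N/k\rfloor\}$ of size $N^{1-o(1)}$ in which $y_1+\dots+y_{k-1}=(k-1)y_k$ has only constant solutions. Let each $V_i$ be a copy of $\mathbb Z_N$, with lines $(x,x+y,\dots,x+(k-1)y)$ for $y\in R$. Two points of a line determine $y$, since $(k-1)y<N$. Collinearity around the cycle gives the above equation modulo $N$, and hence over the integers. So all steps are equal. ∎

The *$\ell$-th power* of a system has point sets $V_i^\ell$ and lines $F^\ell$, taken coordinatewise. It is again a $G$-rigid line system, with both parameters raised to the power $\ell$.

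### B.3 The hard knowledge bases

Fix a pattern that is not block-guarded. Let $W=[k]$ be a block guarded by no atom. Then $k\ge3$, and $W$ induces a 2-connected graph $G$. For each atom $A$ of the pattern, including the head, let $J_A$ be the set of its variables in $W$. Put $a=\max_A|J_A|$, so that $2\le a\le k-1$.

Take the $\ell$-th power of a fixed system from Lemma 2. From now on $V_i,F,N,D$ refer to this power, and asymptotics are as $\ell\to\infty$. Set
$$n=\lfloor ND^{-1/a}/\ell\rfloor,\qquad p=n/N,\qquad\Delta=pD^{1/(a-1)}.$$
Both $n$ and $\Delta$ are $2^{\Theta(\ell)}$, and $\Delta\le n$. Moreover,
$$Dp^{k-1}=o(1),\qquad D(p\tau)^i\ge(\Delta\tau)^{a-1}\quad\text{for }0<\tau\le1,\ 0\le i\le a-1.\tag{3}$$

Introduce one entity $o_u$ for each variable $u\notin W$. For a line $f$, let $A[f]$ be the fact obtained from $A$ by substituting $f_i$ for $i\in W$ and $o_u$ for $u\notin W$. Write $f_J=\{f_i:i\in J\}$.

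Draw points $\xi_{i,1},\dots,\xi_{i,n}$ uniformly from each $V_i$, all independently, and let $S$ be the set of points drawn. Obtain $S^\circ$ by deleting all points of every line contained in $S$. The KB $K_S$ has as entities $S^\circ$ and the $o_u$. Its facts are all $A[f]$ on these entities with $A$ a body atom. The head relation is empty. Let $\mathcal K_n$ consist of all possible $K_S$.

Since relation symbols are distinct, a match of the body sends each $i\in W$ into $V_i$. By rigidity, it yields a line inside $S^\circ$, and there is none. So $K_S$ satisfies the pattern. Lying on a common line is a coordinatewise condition, so Lemma 1 gives condition 1 of Definition 1.

An *encoder* assigns to each possible set $S$ a model on $S$ and the $o_u$, in a fixed architecture, with the pattern injected. A line $f$ is an *$A$-error* if $f_{J_A}\subseteq S$ and the model rejects $A[f]$ (for a body atom) or accepts it (for the head). Define
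$$\mathrm{err}_A=\frac{\mathbb E[\text{number of $A$-errors}]}{NDp^{|J_A|}}.$$
The denominator is $1+o(1)$ times the expected number of lines with $f_{J_A}\subseteq S$.

**Lemma 3.** *If an architecture represents every $K_S$ with the pattern injected, then it has an encoder with $\mathrm{err}_A=o(1)$ for all $A$.*

*Proof.* Use a representation of $K_S$, and give deleted points arbitrary codes. If $f$ is an $A$-error, some point of $f_{J_A}$ lies on a line $f'\subseteq S$. Either $f'=f$, or the two lines share only that point. Any $q$ given points are all drawn with probability at most $p^q$. Hence $\mathrm{err}_A\le p+kDp^{k-1}=o(1)$. ∎

### B.4 Combining codes from different samples

**Lemma 4.** *If $(b+\ell)^2=o(\Delta)$ and $g=o(n)$, then every encoder into a $(b,g)$-finite architecture has $\sum_A\mathrm{err}_A\ge1-o(1)$.*

*Proof.* Include the codes of the $o_u$ in $\theta$, which still has $o(n)$ bits. Write $\approx$ for total variation distance $o(1)$, and $\mathrm H$ and $\mathrm I$ for entropy and mutual information. Put
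$$\beta=b+\log_2N,\quad\omega=(\Delta/\beta^2)^{1/3},\quad T=\lceil\omega\beta\rceil,\quad t=\lceil\omega n/\Delta\rceil,\quad\lambda=t/N.$$
Then $\omega\to\infty$ and $Tt\beta\le4n/\omega=o(n)$. By (3), $D\lambda^i\ge\omega$ for $0\le i\le a-1$. The model depends only on the set $S$, so it is unchanged by permuting the draws from any $V_i$.

**Step 1: Conditioning.** For $0\le q<T$, let the *batch* $Y_q$ list the draws $\xi_{i,h}$ with $i\in[k]$ and $qt<h\le(q+1)t$, together with their codes. Let $Z_q=(\theta,Y_0,\dots,Y_{q-1})$. For each $j$, the chain rule gives
$$\sum_{q<T}\mathrm I\big(\eta(\xi_{j,n});Y_q\mid Z_q,\xi_{j,n}\big)\le b.$$
Fix $q$ for which the sum of the $q$-th terms over $j$ is at most $kb/T=o(1)$. Write $Z=Z_q$ and $Y=Y_q$.

The draws $\xi_{j,h}$ with $h>Tt$ are independent, and each has the same joint law with $(Z,Y)$. Therefore
$$\mathrm I(\xi_{j,n};Z,Y)\le\frac{\mathrm H(Z,Y)}{n-Tt}\le\frac{o(n)+kTt\beta}{n-Tt}=o(1).$$

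For $v\in V_j$, let $\kappa_{Z,v}$ be the law of $\eta(\xi_{j,n})$ given $Z$ and $\xi_{j,n}=v$. Define it arbitrarily if this event has probability zero. Then
$$(Z,Y,\xi_{j,n},\eta(\xi_{j,n}))\approx(Z,Y,v,\alpha_j),\tag{4}$$
where on the right $v$ is uniform in $V_j$ and independent of $(Z,Y)$, and $\alpha_j$ is then drawn from $\kappa_{Z,v}$. Indeed, the relative entropy of the left law from the right one is the sum of the two mutual informations just bounded, and Pinsker's inequality applies.

**Step 2: Planting.** For $J\subseteq[k]$ with $|J|\le a$, choose a uniform line $f$ and condition the draws on $\xi_{i,h_i}=f_i$ for $i\in J$, where each $h_i>qt$. Let $\nu_J$ be the resulting law of
$$\big(Z,\ f,\ (\eta(f_i))_{i\in J}\big).$$
By symmetry, it does not depend on the positions $h_i$.

Write $J=I\cup\{j\}$ with $j\notin I$. Given $Y$ and $v\in V_j$, a *candidate* is a line $f$ through $v$ together with positions $(h_i)_{i\in I}$ in the batch such that $\xi_{i,h_i}=f_i$. For fixed $v$, the number $X$ of candidates has mean $\bar X=D\lambda^{|I|}$.

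The number of occurrences of a point in the batch has second moment at most $2\lambda$. Distinct lines through $v$ are disjoint elsewhere, so their contributions to $X$ have nonpositive covariance. Hence $\operatorname{Var}X\le D(2\lambda)^{|I|}$, and
$$\mathbb E|X/\bar X-1|\le(2^k/\omega)^{1/2}=o(1).$$

Consider selecting a uniform candidate, with failure if $X=0$. First take $v=\xi_{j,n}$. A possible outcome $(\xi,f,(h_i))$ then has probability $\Pr[\xi]/X$. Now plant a uniform line instead, with $f_j$ at position $n$ and the points of $f_I$ at uniform batch positions. The same outcome has probability
$$\frac{\Pr[\xi]\,N^{|I|+1}}{ND\,t^{|I|}}=\frac{\Pr[\xi]}{\bar X}.$$
The two experiments are thus within distance $\mathbb E|X/\bar X-1|=o(1)$. So selection, applied to the left side of (4), produces a law $\approx\nu_J$.

Next take $v$ uniform and independent of the draws, and compare with planting only $f_I$. The two probabilities are now $\Pr[\xi]/(NX)$ and $\Pr[\xi]/(N\bar X)$. So selection, applied to the right side of (4), produces approximately $\nu_I$ extended by a fresh $\alpha_j\sim\kappa_{Z,f_j}$.

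Selection uses only $Y$ and $v$. By (4), we conclude that
$$\nu_J\ \approx\ \nu_I\text{ extended by a fresh }\alpha_j\sim\kappa_{Z,f_j}.\tag{5}$$

**Step 3: One assignment for all atoms.** Draw $Z$, then an independent uniform line $f$, and then independent codes $\alpha_i\sim\kappa_{Z,f_i}$ for all $i\in[k]$. The pair $(Z,f)$ has law $\nu_\emptyset$. By (5) and induction, $(Z,f,(\alpha_i)_{i\in J})\approx\nu_J$ whenever $|J|\le a$.

The pattern is injected at $\theta$. So under the codes $\alpha_i$ and those of the $o_u$, some body atom is rejected or the head is accepted. The answer on $A$ depends only on $\theta$ and $(\alpha_i)_{i\in J_A}$. Therefore
$$\sum_A\Pr_{\nu_{J_A}}[f\text{ is an $A$-error}]\ge1-o(1).$$

To bound one term, plant $f_{J_A}$ at uniform positions in $[n]$, which by symmetry leaves the term unchanged. A planted point is drawn a second time with probability at most $kp$. Each possible pair $(\xi,f)$ in which this does not happen has probability $\Pr[\xi]/(NDp^{|J_A|})$. So the term is at most $\mathrm{err}_A+kp$, and the lemma follows. ∎

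### B.5 Real parameters

Exact real codes can have unbounded entropy, so Lemma 4 does not apply to them directly. We replace each code by a point that has a short description and behaves almost identically.

**Lemma 5.** *There is $c_0>0$ with the following property. If $s\le\Delta^{c_0}$, any encoder into an algebraic architecture of size $s$ can be replaced by an encoder into a $(b,g)$-finite architecture with $(b+\ell)^2=o(\Delta)$ and $g=o(n)$. Each $\mathrm{err}_A$ increases by $O(1/\ell)$.*

*Proof.* Write poly for quantities bounded by fixed polynomials in $s+\ell$. For small $c_0$ and large $\ell$, all of them are at most $\Delta^{1/3}$. Fix $S$ and its model. In round $j=1,\dots,k$, we replace the codes of $S\cap V_j$ as in Steps 1 and 2.

**Step 1: Test lines.** Consider $v\in S\cap V_j$ and an atom $A$ with $j\in J_A$. Put $I=J_A\setminus\{j\}$. Let $F_{v,A}$ be the set of lines $f$ through $v$ with $f_I\subseteq S$, and put $w=\max(|F_{v,A}|,Dp^{|I|})$.

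For $x\in\mathbb R^s$, let $\mathrm{Dis}(x)$ be the set of $f\in F_{v,A}$ for which replacing the code of $v$ by $x$ changes the answer on $A[f]$. By (F1), there are at most $2^{\mathrm{poly}}$ such sets.

Choose a sufficiently large $\mu=\mathrm{poly}$. Mark each point of $S$ independently with probability $\tau=\mu/\Delta$. If all points of $f_I$ are marked, make $f\in F_{v,A}$ a *test line* with probability $\mu/(w\tau^{|I|})$, independently. This number is at most $1$ by (3). Lines through $v$ are disjoint elsewhere, so the members of $F_{v,A}$ become test lines independently, each with probability $\mu/w$.

A given set of at least $w/\ell$ lines contains no test line with probability at most $e^{-\mu/\ell}$. By Chernoff's bound, there are more than $3\mu$ test lines with probability at most $e^{-\mu}$. A union bound and Markov's inequality give an outcome in which:

- at most $2k\tau n$ points are marked;
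- each pair $(v,A)$ has at most $3\mu$ test lines;
- for each $(v,A)$, every set $\mathrm{Dis}(x)$ containing no test line has fewer than $w/\ell$ elements.

**Step 2: Names.** Append the current codes of the marked points to a table, which initially holds the codes of the $o_u$. Over all rounds, a table of fixed length $L=O(\mu n/\Delta)$ suffices.

The *name* of $v$ consists of $j$ and one constraint for each of its test lines. A constraint records the atom $A$, the table positions of the other arguments, and the current answer on $A[f]$. A name has $b=O(\mu\ell)=\mathrm{poly}$ bits.

Given $\delta_j>0$, consider the points $x$ that satisfy the constraints of a name and at which every polynomial involved is zero or has absolute value at least $\delta_j$. This set is a finite union of closed sets. If it is nonempty, let the name *denote* its lexicographically least point of minimum norm.

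Choose $\delta_j$ so small that the current code of each $v\in S\cap V_j$ lies in the set for its name. Replace each such code by the denoted point. A fact $A[f]$ contains at most one point of $V_j$, so these replacements do not interact. They add at most $\sum_v w/\ell$ $A$-errors. The expectation of this sum over $S$ is at most $2NDp^{|J_A|}/\ell$.

**Step 3: Counting.** The new codes are all possible names, together with one code for each $o_u$, denoting its table entry. The vector consisting of $\theta$, the $\delta_j$ and the table has $O(sL)$ real coordinates. It determines regions on the new codes: a tuple is accepted if all its members denote points and the original region contains the tuple of those points. These regions satisfy the pattern whenever the original ones do. Let the new $\Theta$ be the set of all systems of regions obtained in this way.

Acceptance of one tuple of names is an $\exists\forall$ formula. It states that there are points satisfying the conditions of the names, that each precedes all competing points, and that the tuple lies in the region. It has poly variables in total, since it mentions only poly table entries. By (F2), it is determined by the signs of $2^{\mathrm{poly}}$ polynomials of degree $2^{\mathrm{poly}}$ in the parameter vector.

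There are $2^{\mathrm{poly}}$ tuples of names. So (F1) gives $g\le sL\cdot\mathrm{poly}=\mathrm{poly}\cdot n/\Delta=o(n)$. Finally, $(b+\ell)^2=\mathrm{poly}=o(\Delta)$. ∎

### B.6 Conclusion

By Lemmas 3 and 4, there is no infinite sequence of values of $\ell$ along which architectures with $b\le\Delta^{1/3}$ and $g=o(n)$ represent $\mathcal K_n$ with the pattern injected. Hence, for some $c>0$ and all large $\ell$, every such architecture has $b>\Delta^{1/3}$ or $g\ge cn$. By Lemmas 3–5, an algebraic architecture needs $s>\Delta^{c_0}$ for all large $\ell$. Since $\Delta=n^{\Omega(1)}$, the pattern is expensive. ∎

## C Proof of Theorem 2 (Knowledge Graphs)

Appendix B uses only that no atom guards $W$ and that the line system is rigid for a spanning subgraph of the body graph on $W$. Take for $W$ the vertices of a cycle, and use the second system of Lemma 2, with $D\ge N^{1-\varepsilon/2}$.

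Now $a=2$, and $N\le n^3$ for large $\ell$. Hence $\Delta=nD/N\ge n^{1-3\varepsilon/2}$. We may assume $\varepsilon<1/2$. Then $b\le n^{1/2-\varepsilon}$ implies $(b+\ell)^2=o(\Delta)$, and Lemmas 3 and 4 give $g=\Omega(n)$.

For the converse, use the BoxE codes of Lemma 1. Let the shared parameters consist of the boxes and the list of the $O(n)$ codes in use, and reject every fact with an unlisted code. Any accepted match of the body comes from entities of the KB, so the rule is injected. ∎

## D Proof of Theorem 3 (Rule Languages)

**Part (a).** Root each rule at a block $B_0$ containing its head variables. Introduce a fresh unary relation $U_B$ for each other block. Replace the rule by one rule per block $B$. Its body consists of the atoms assigned to $B$ and the atoms $U_{B'}(\mathrm{top}(B'))$ with $\mathrm{top}(B')\in B^-$. Its head is $U_B(\mathrm{top}(B))$, or the original head if $B=B_0$.

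The resulting set $\Pi'$ entails $\Pi$, and each of its rules has a body atom containing all its variables. Every KB satisfying $\Pi$ expands to one satisfying $\Pi'$: let $U_B(e)$ hold when the atoms at and below $B$ have a match sending $\mathrm{top}(B)$ to $e$.

Extend codes by one bit per $U_B$. These bits and the original regions define a structure on the extended codes. Call a set of codes *good* if the substructure it induces satisfies $\Pi'$. Subsets of good sets are good. Accept a fact if it holds in this structure and its set of codes is good. This takes $O(1)$ calls to the original decoder.

Suppose the body of a rule of $\Pi'$ is accepted. One body atom contains all variables, so the set of all codes involved is good. Hence the head is not $\bot$, it holds in the structure, and its codes form a good set. So it is accepted. Thus $\Pi'$, and with it $\Pi$, is injected.

Finally, the entity codes of the expanded KB form a good set, so no prediction changes.

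**Part (b).** Let $Q\Rightarrow H$ be a non-local pattern of $\mathcal L$.

*Case 1: some block is guarded by no body atom.* By Theorem 1, $Q\Rightarrow\bot$ is expensive. If $H\ne\bot$, the rules $Q\Rightarrow H$ and $H\Rightarrow\bot$ lie in $\mathcal L$ and entail it. Its hard KBs satisfy both rules when the head relation is empty.

*Case 2: every block is guarded by a body atom.* Then blocks are cliques, and every clique is guarded by a body atom. Since the head variables are not, two of them, $x$ and $y$, are non-adjacent. They share no block, so some variable $u$ separates them. Let $X$ be the component of $x$ after deleting $u$, and let $Y$ consist of the remaining variables other than $u$. No body atom meets both $X$ and $Y$.

Take two copies of the pattern with disjoint relation symbols, and form the rules
$$Q_j\Rightarrow H_j,\qquad H_j\Rightarrow r_j(x,y)\qquad(j=1,2),\qquad r_1(x,y)\wedge r_2(x,y)\Rightarrow\bot.$$
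For composition, we can take $H_j=r_j(x,y)$, and three rules suffice.

Let $m=2^\ell$ and $n=m^2$. For $P\subseteq[m]^2$, define a KB $K_P$ with the following entities, whose first component is their type:

- $(z,i_1,i_2)$ for $z\in X$ and $(i_1,i_2)\in P$;
- $(z,i_1,i_2)$ for $z\in Y$ and $(i_1,i_2)\notin P$;
- $(u,i,i)$ for $i\in[m]$.

Each relation of copy $j$, including $r_j$, holds on the correctly typed tuples that agree in the index $i_j$. The first four rules hold because the body is connected. The last holds because entities of types $x$ and $y$ never agree in both indices. Lemma 1 applies, with letters formed from the corresponding bits of $i_1$ and $i_2$.

Take a model representing $K_P$ with the rules injected, and let $\alpha_i$ be the code of $(u,i,i)$. Let $\Phi_X(\alpha,\alpha')$ state that one assignment of codes to $X$ satisfies both

- the atoms of $Q_1$ meeting $X$, with $u=\alpha$, and
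- the atoms of $Q_2$ meeting $X$, with $u=\alpha'$.

Define $\Phi_Y$ likewise from $Y$ and the remaining atoms. If both statements held, $Q_1$ and $Q_2$ would have matches agreeing on $x$ and $y$, contradicting injection.

The entities of $K_P$ witness $\Phi_X(\alpha_{i_1},\alpha_{i_2})$ when $(i_1,i_2)\in P$, and $\Phi_Y(\alpha_{i_1},\alpha_{i_2})$ otherwise. Hence
$$P=\{(i_1,i_2):\Phi_X(\alpha_{i_1},\alpha_{i_2})\},$$
so $P$ is determined by $\theta,\alpha_1,\dots,\alpha_m$.

For a finite architecture, this gives $g+mb\ge m^2$. For an algebraic one, $\Phi_X$ is an existential formula with $O(s)$ variables. By (F2) and (F1), at most $2^{m\cdot\mathrm{poly}(s+\ell)}$ sets $P$ arise. All $2^{m^2}$ sets must arise, so $s\ge n^{\Omega(1)}$. ∎

## E Proof of Corollary 4 (Bilinear Models)

If the body graph has a cycle, use the families of Theorem 2. They have RESCAL representations of dimension $O(\log n)$ by Lemma 1.

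Otherwise the pattern is $Q\Rightarrow r(x,y)$ with $x$ and $y$ non-adjacent. For a fresh symbol $\bar r$, the pattern $Q\wedge\bar r(x,y)\Rightarrow\bot$ has a cycle. Take its families from Theorem 2, and replace $\bar r$ by its complement, named $r$. The resulting KBs satisfy $Q\Rightarrow r(x,y)$, and have RESCAL representations of dimension $O(\log n)$ by Lemma 1.

Suppose an architecture represents them with this rule injected. Complementing the region of $r$ gives an architecture of the same size that represents the original families with $Q\wedge\bar r(x,y)\Rightarrow\bot$ injected. The lower bounds of Appendices B and C apply to it. ∎
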